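# Sound Gradual Verification with Erased Ghost Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual verifiers back incomplete proofs with run-time checks. Ghost code is an obstacle, because a check may depend on ghost state that was erased or never written. Searching for suitable ghost state is NP-hard even for Boolean choices, since these choices can determine which heap cells a specification owns.

We show that it is enough to check separation *on average*: under some probability distribution on ghost choices, each cell is claimed at most once in expectation. A state may pass this check although no single choice satisfies the specification, yet fully verified code runs safely from it without further checks. For a sequential core language with recursive predicates, we give a symbolic-execution verifier that never runs ghost code. It is sound for this semantics, enforces ghost-free specifications exactly, and satisfies the static and dynamic gradual guarantees.

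For a fixed specification, the check takes polynomial time under three conditions: ghost choices are Booleans or references, integer arguments of predicates are variables or literals, and ghost code does not derive non-aliasing from fields whose ownership depends on ghost choices. If any one condition is dropped, sound gradual verification that leaves verified code unchecked becomes NP-hard.

## 1 Introduction

Verifiers based on separation logic [Reynolds 2002] and implicit dynamic frames [Smans et al. 2012] can prove heap-manipulating programs correct, but only after the user supplies every contract, invariant and lemma. Gradual verification [Bader et al. 2018] lets the user write `?` for missing parts and checks at run time whatever cannot be proved. Wise et al. [2020] extended it to recursive predicates, and DiVincenzo et al. [2022] implemented it by symbolic execution on top of Viper [Müller et al. 2016]. Zimmerman et al. [2024] repaired that design and proved it sound. Torek et al. [2026] have since added unfolding expressions and pure functions.

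These systems check a specification by evaluating it. This excludes *ghost code*, the auxiliary variables, fields and lemmas that exist only for the proof. Zimmerman et al. list ghost code as an open problem, since a check may need the very state that compilation should erase. They also leave open the *gradual guarantees* [Siek et al. 2015], which say that weakening annotations introduces no errors. The two problems are connected. A gradual verifier cannot simply run the ghost code, because the user may not have written it yet.

The obvious alternative is to check whether *some* ghost state satisfies the specification. This is model checking for separation logic with general inductive predicates, which is intractable [Brotherston et al. 2016]. A predicate can make many independent choices about which cells to own, and the separating conjunction requires that no two choices collide.

A check need not decide the specification, however. It must accept every state where the specification is true, and reject every state from which verified code can go wrong. We find a tractable condition between these requirements. We allow ghost choices to collide, and ask for a distribution on choices under which each cell is claimed at most once *in expectation*.

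This suffices because ordinary code cannot branch on ghost state. A verified access must therefore be justified under every ghost choice. If every choice claims a cell at least once, and the average number of claims is at most one, then every choice claims it exactly once. So separation holds exactly at each cell that the program touches, although the check does not know which cells these will be.

The argument does not cover one proof rule: the use, inside ghost code, of the fact that two permissions have distinct receivers. A program declares the *strict* fields for which it wants this rule. Soundness holds for every such declaration, but the cost of checking depends on it.

This paper makes the following contributions:

- A gradual verifier for a sequential core language with ghost code, which it never executes. We prove it sound for the average semantics (Theorem 1). Ghost-free specifications keep their usual meaning, and fully verified methods contain no checks.
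- Proofs of both gradual guarantees, covering the weakening of specifications and the removal of ghost code (Theorems 2 and 3).
- A polynomial-time check for each fixed specification with Boolean or reference choices, no computed integer arguments of predicates, and no ghost-dependent ownership of strict fields (Theorem 4). This class contains specifications whose truth is NP-hard to decide.
- Lower bounds showing that, unless P = NP, none of these three conditions can be dropped by a polynomial-time gradual verifier that leaves verified code unchecked (Theorem 5).

## 2 GVL<sub>G</sub>

### 2.1 Definition

Our language, GVL<sub>G</sub>, has integers, Booleans and infinitely many references, including `null`. Variables are *ordinary* ($x,y,r$) or *ghost* ($g$). Expressions $e,d$ are total and do not read the heap. They are built from variables, literals, $+,-,\times$, comparisons, Boolean operators and conditionals. References can only be compared for equality, and `null` is the only reference literal.

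```
φ ::= e | d.f ↦ e | p(ē) | φ * φ | if e then φ else φ | ∃g. φ
Φ ::= φ | ? * φ
a ::= x = e | x = y.f | y.f = e | x = alloc(S) | ȳ = m(ē; d̄)
    | assert Φ | ghost ḡ : φ ⇛ φ | ghost ḡ : ?
s ::= return ē | a; s | if e then s else s

predicate p(x̄) = Φ
method m(x̄; ḡ) returns r̄ requires Φ ensures Φ { s }
```

A method body is a tree of *nodes*, and loops are written as recursive methods. Programs are well typed and well scoped, and each variable is bound at most once on a path. Ghost variables occur only in formulas and in the ghost arguments $\bar d$ of calls. The free variables of contracts and predicate bodies are their parameters, together with $\bar r$ in postconditions. Execution starts in a parameterless method `main` with precondition `true`.

We use points-to notation, so `acc(x.f) * x.f > 0` becomes $\exists g.\ x.f\mapsto g * g>0$. A quantifier of the form $\exists g.\ d.f\mapsto g*\varphi$, with $g$ not in $d$, is a *read*.

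The *choice variables* of a formula are its free ghost variables and all quantified variables, other than reads, in it or in a predicate reachable from it. A formula is *ghost-free* if it has no choice variables. It is *precise* if no `?` occurs in it or in a reachable predicate. (Zimmerman et al. call this completely precise.)

### 2.2 Formulas

A *cell* is a pair $(\ell,f)$ with $\ell$ non-null. A *heap* $H$ is a finite map from cells to values. A *bag* is a finite multiset of cells. Bags are added and ordered pointwise, and we identify a set with its 0–1 bag. A *valuation* $V$ maps variables to values.

The *footprints* of a formula under $H$ and $V$ are bags, defined inductively:

- $e$ has footprint $0$ if $V(e)$ is true.
- $d.f\mapsto e$ has footprint $\{c\}$ if $c=(V(d),f)$ and $H(c)=V(e)$.
- $\varphi_1*\varphi_2$ has footprint $B_1+B_2$ if each $B_i$ is a footprint of $\varphi_i$.
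- A conditional has the footprints of the selected branch.
- $\exists g.\varphi$ has the footprints of $\varphi$ under any $V[g:=v]$.
- $p(\bar e)$ has the footprints of its body, with the parameters bound to $V(\bar e)$.
- ${?}*\varphi$ has the footprints of $\varphi$.

The rule for $*$ does not require disjointness. We write $H,V,B\models\varphi$ if some footprint of $\varphi$ is at most $B$. When $B$ is a set, this is the usual satisfaction relation.

A program declares some of its fields *strict*. A bag is *proper* if it contains each cell of a strict field at most once. The entailment $\varphi\models\psi$ means that $H,V,B\models\varphi$ implies $H,V,B\models\psi$ for all $H$, $V$ and proper $B$. In particular, the *non-aliasing rule*

$$d.f\mapsto e * d'.f\mapsto e' \;\models\; d.f\mapsto e * d'.f\mapsto e' * d\neq d'$$

is valid when $f$ is strict.

### 2.3 Ghost code

The ghost step `ghost ḡ : φ ⇛ ψ` exchanges $\varphi$ for $\psi$ and binds new ghost variables $\bar g$. It is *valid* if $\varphi\models\exists\bar g.\psi$. We require all ghost steps in a program to be valid. The following are valid for every choice of strict fields:

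- **Assignment:** $\mathtt{true}\Rrightarrow g=e$.
- **Fold:** from a predicate body, with chosen witnesses, to the predicate instance.
- **Unfold:** the converse, naming the witnesses $\bar g$.
- **Ghost field operations:** a ghost field is represented by a predicate $F(x,v)$ with body `true`, and is created, read or updated by exchanging instances of $F$.

Section 3.4 adds recursive lemmas. The statement `ghost ḡ : ?` stands for ghost code that has not been written.

### 2.4 Example

Write $e\to\varphi$ for `if e then φ else true`, and $x\mapsto(\dots)$ for reads of all fields of $x$. Let $T(y,z)$ abbreviate $y.u\mapsto0*z.v\mapsto0$. Define

$$\begin{aligned}\mathrm{inst}(x)={}&x\neq\mathtt{null}\to \exists y_1,z_1,y_2,z_2,y_3,z_3,n.\ x\mapsto(y_1,z_1,y_2,z_2,y_3,z_3,n)\\ &\qquad *\ \exists j\in\{1,2,3\}.\ T(y_j,z_j)*\mathrm{inst}(n),\end{aligned}$$

where $j$ is encoded by two Booleans. Each node of a list offers three pairs of resources, and a ghost choice says which pair it holds. Deciding whether the choices can be made without a collision is as hard as three-dimensional matching (§A.5).

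## 3 Static verification

### 3.1 Representation

A *chunk* is a formula $d.f\mapsto e$ or $p(\bar e)$. A *symbolic state* $\langle\pi,h\rangle$ consists of a path condition $\pi$ and a finite multiset $h$ of chunks. It denotes their separating conjunction. Fresh symbolic values are ghost variables.

A run does not reveal which ghost branches it took, so we treat together all states that share a path through the ordinary code. A *bundle* $\Sigma$ is a finite set of symbolic states, and $H,V,B\models\Sigma$ means that some member is satisfied.

We fix a sound deterministic prover, written $\pi\vdash e$, and discard states whose path condition it refutes. In §A.5 we also assume that it decides quantifier-free linear arithmetic with equality.

### 3.2 Producing and consuming formulas

Both operations act on each state of a bundle.

| Formula | Produce | Consume |
|---|---|---|
| $e$ | conjoin $e$ to $\pi$ | require $\pi\vdash e$ |
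| chunk | add it to $h$; for $d.f\mapsto e$, conjoin $d\ne\mathtt{null}$ | remove a chunk of the same field or predicate with provably equal arguments |
| $\varphi_1*\varphi_2$ | $\varphi_1$, then $\varphi_2$ | $\varphi_1$, then $\varphi_2$ |
| conditional on $e$ | split into $\pi\wedge e$ and $\pi\wedge\neg e$ | the same |
| $\exists g.\varphi$ | replace $g$ by a fresh variable | replace $g$ by a term chosen by a fixed heuristic |
| ${?}*\varphi$ | as for $\varphi$ | as for $\varphi$ |

Consumption *succeeds* if it succeeds in every state. To *restart* $\Sigma$ with $\varphi$, we delete all chunks, rename all ghost variables in the path conditions to fresh ones, and produce $\varphi$.

### 3.3 Executing statements

A method is *trusted* if no `?` occurs in it or in any method or predicate reachable from it. These are the fully specified methods. A method is *framable* if it is trusted, or if it has no ghost parameters and its precondition is precise and ghost-free.

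Given the bundle $\Sigma$ at a node, the following rules say whether the node is *discharged* and compute the next bundle.

1. **Assignment, conditional, allocation.** These are always discharged. They produce, respectively, $x=e$, the branch condition, and a chunk with the default value for each field of $x$.

2. **Access to $y.f$.** This is discharged if every state has a chunk $d.f\mapsto t$ with $\pi\vdash d=y$. In each state we select one and conjoin $y\ne d'$ for every other chunk $d'.f\mapsto t'$. A read then conjoins $x=t$, and a write replaces $t$ by $e$. If the access is not discharged, we restart with $y.f\mapsto x$ or $y.f\mapsto e$, respectively.

3. **Assertion.** This is discharged if its formula can be consumed, and $\Sigma$ is then kept. Otherwise we restart with the formula.

4. **Ghost statement.** A step $\varphi\Rrightarrow\psi$ is discharged if $\varphi$ can be consumed. We then produce $\psi$ in the result. An undischarged step, or a missing one, leaves $\Sigma$ unchanged.

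5. **Call $\bar y=m(\bar e;\bar d)$.** This is discharged if $\mathrm{pre}(m)[\bar e/\bar x,\bar d/\bar g]$ can be consumed. If it is discharged and $m$ is framable, we produce $\mathrm{post}(m)[\bar e/\bar x,\bar d/\bar g,\bar y/\bar r]$ in the result. Otherwise we restart $\Sigma$ with $\exists\bar g.\,\mathrm{post}(m)[\bar e/\bar x,\bar y/\bar r]$.

6. **Return of $\bar e$ from $m$.** This is discharged if $\mathrm{post}(m)[\bar e/\bar r]$ can be consumed.

Rule 2 provides non-aliasing facts for every cell that ordinary code accesses, whether or not its field is strict.

### 3.4 Modularly verifying programs

The *entry bundle* of $m$ is obtained by producing $\mathrm{pre}(m)$ in the empty state. The rules then assign a bundle to each node of $m$.

A node is *precise* if it is not missing ghost code, all formulas that its rule takes from the program are precise, and any method it calls is framable. A path from the root of $m$ is *precise* if $\mathrm{pre}(m)$ and all nodes on the path are precise. A program is *accepted* if every node on a precise path is discharged. In an accepted program, every node of a trusted method is therefore discharged.

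The same rules justify lemmas. A *lemma method* has only ghost parameters and no results. Its body contains only valid ghost steps, conditionals on ghost expressions, and calls to itself, which are treated as framable. We use a termination criterion from VeriFast [Jacobs et al. 2011].

**Lemma 1.** *Suppose every node of a lemma method is discharged, and consuming the precondition at each recursive call leaves a points-to chunk in every state. Then its precondition entails its postcondition, so a call to it is a valid ghost step.*

Proofs omitted from the main text are in Appendix A.

## 4 Executing GVL<sub>G</sub>

### 4.1 Asserting formulas

A *dynamic state* $(H,\alpha,\rho)$ consists of a heap, a permission set $\alpha\subseteq\operatorname{dom}H$, and an environment $\rho$ for ordinary variables. A formula is *true* in this state if $H,V,\alpha\models\varphi$ for some $V\supseteq\rho$.

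**Definition 1.** A *mixture* for a formula or bundle $\varphi$ in $(H,\alpha,\rho)$ is a finite family $(\lambda_i,V_i,B_i)$ such that

- the weights $\lambda_i$ are positive and sum to 1;
- each $V_i$ extends $\rho$, each $B_i$ is proper, and $H,V_i,B_i\models\varphi$; and
- $\sum_i\lambda_iB_i\le\alpha$.

The formula *holds on average* if it has a mixture.

**Lemma 2.**

1. *A true formula holds on average.*
2. *The converse holds if the formula is ghost-free, or if it and its reachable predicates mention only strict fields.*
3. *Holding on average is preserved by entailment and by enlarging $\alpha$.*

Thus, when a formula holds on average, all its ghost-free consequences are true.

### 4.2 Executing statements

Execution skips ghost statements and does not evaluate ghost arguments. Assignments, conditionals and field accesses have their usual effect. Allocation deterministically picks an unused reference and adds its cells to $H$ and $\alpha$.

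Four kinds of node carry an *obligation*. A run *fails* at the first obligation that does not hold.

- A field access requires its cell to be in $\alpha$.
- An assertion requires its formula to hold on average.
- A call requires the callee's precondition to hold on average, with the ordinary parameters bound to the arguments.
- A return requires the postcondition to hold on average, with $\bar r$ bound to the results.

A callee runs with a permission set $\alpha'\subseteq\alpha$. If its precondition is not precise, then $\alpha'=\alpha$. Otherwise, consider the footprints of the precondition, for all values of the ghost parameters, whose cells all lie in $\alpha$. Then $\alpha'$ is the set of cells that occur in one of them. After the return, the caller holds $\alpha$ and all cells allocated during the call.

An obligation is *residual* if its node is not discharged. The *instrumented program* checks only residual obligations.

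### 4.3 Example

Suppose $u$ and $v$ are not strict. Take a list of two nodes. The first offers $(a,a')$ and $(b,b')$, and the second offers $(a,b')$ and $(b,a')$, each repeating one pair to make three. All cells are owned, and the resource cells contain 0.

Every pair of choices collides, so $\mathrm{inst}(x)$ is false. It nevertheless holds on average. Give weight $1/2$ to the choices $(a,a'),(a,b')$ and weight $1/2$ to $(b,b'),(b,a')$. Each of $a.u$, $b.u$, $a'.v$ and $b'.v$ is then claimed once in expectation. By Theorem 1 below, every verified trusted method with precondition $\mathrm{inst}(x)$ is safe on this heap.

In contrast, the check rejects three nodes whose first components all lie in $\{a,b\}$, since they make three claims on two cells.

## 5 Soundness

### 5.1 Correspondence

Zimmerman et al. relate a symbolic state to a dynamic state by a single valuation. We relate a bundle to a dynamic state by a mixture. The *core* of a mixture is the set of cells that occur in all its bags.

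**Lemma 3.** *If $c$ is in the core of a mixture, then $c\in\alpha$ and $B_i(c)=1$ for every $i$.*

*Proof.* We have $1=\sum_i\lambda_i\le\sum_i\lambda_iB_i(c)\le\alpha(c)\le1$. Equality holds throughout, and all weights are positive. ∎

Ghost steps change how a bag is divided among chunks, but they do not change the bag. A discharged access uses a cell of the core, which by Lemma 3 belongs to no other chunk. These two facts keep the correspondence intact through verified code.

### 5.2 Soundness of the residual checks

**Theorem 1 (Soundness).** *Consider an accepted program, with any choice of strict fields.*

1. *If its run fails, the failing obligation is residual. Hence the instrumented program behaves exactly as if it checked all obligations.*
2. *A trusted method has no residual obligations, and does not fail when started in a state where its precondition holds on average.*
3. *If the precondition of a trusted method is true for given values of its ghost parameters, then on return its postcondition is true for the same values.*

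By Lemma 2, the instrumented program accesses only cells that it owns, and every ghost-free specification that it passes is true.

## 6 Gradual guarantees

**Definition 2.** We write $\Pi_1\sqsubseteq\Pi_2$ if the programs differ only in their formulas and ghost statements, and the following hold.

1. Each contract clause, assertion and predicate body of $\Pi_2$ either equals its counterpart $\Phi_1$ in $\Pi_1$, or is ${?}*\varphi_2$ with $\Phi_1\models\varphi_2$. In this entailment, predicates are interpreted as in $\Pi_2$.
2. Each ghost statement of $\Pi_2$ binds the same variables as its counterpart, and equals it if it is precise.

For example, one may replace any conjuncts of a specification by `?`, and any ghost step by `ghost ḡ : ?`.

**Theorem 2 (Static gradual guarantee).** *If $\Pi_1\sqsubseteq\Pi_2$ and $\Pi_1$ is accepted, then $\Pi_2$ is accepted.*

**Theorem 3 (Dynamic gradual guarantee).** *Suppose $\Pi_1\sqsubseteq\Pi_2$ and $\Pi_1$ is accepted. For as long as the instrumented $\Pi_1$ does not fail, the instrumented $\Pi_2$ does not fail, and both have the same heap and ordinary variables.*

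It matters here that a caller regains all its permissions after a call. Under the formal rules of Zimmerman et al., it regains only the footprint of the postcondition, and the dynamic guarantee fails. Consider this verified program in their syntax:

```
predicate p() = true
Cell make() requires true ensures acc(result.value) { result = alloc(Cell) }
int m() requires p() ensures true { result = 0 }
c = make(); fold p(); y = m(); c.value = 1
```

Weaken the body of `p` and the postcondition of `make` to `? * true`. The call to `m` now has an empty exclusion frame, so it takes every permission and returns none. The check at the final assignment fails.

## 7 The cost of run-time checks

### 7.1 Polynomial-time checks

**Definition 3.** A formula is *tame* if it satisfies three conditions.

- **(T1)** Its choice variables are Booleans or references.
- **(T2)** In it and its reachable predicates, every integer argument of a predicate is a variable or a literal.
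- **(T3)** For each $H$ and $\rho$, all its footprints under valuations extending $\rho$ agree on the cells of strict fields.

Condition (T3) is automatic if no field is strict, or if ghost choices never affect ownership. The formula $\mathrm{inst}(x)$ is tame when $u$ and $v$ are not strict.

**Theorem 4 (Polynomial-time checks).** *Fix a tame formula and its predicate definitions. Whether it holds on average can be decided in time polynomial in the size of $(H,\alpha,\rho)$. The permission set $\alpha'$ of §4.2 can also be computed in polynomial time.*

The instrumented program evaluates only the formulas of residual obligations and the precise preconditions of untrusted methods. Only these need to be tame. Ghost steps, lemmas and contracts used solely between trusted methods may use arbitrary ghost arithmetic.

### 7.2 Necessity of the conditions

Hardness of deciding a precondition does not by itself give a lower bound, as $\mathrm{inst}$ shows. We need a verified library that can observe whether its precondition is true.

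**Theorem 5 (Lower bounds).** *For each of (T1), (T2) and (T3), there is a fixed accepted library of trusted methods with an entry method `use` whose precondition satisfies the other two conditions. There is also a polynomial-time map from instances $I$ of an NP-complete problem to straight-line clients $C_I$, ending in a call to `use`, such that:*

1. *If $I$ is solvable, then $C\sqsubseteq C_I$ for an accepted client $C$ that contains no `?`.*
2. *If $I$ is not solvable, then running $C_I$ without checks violates a ghost-free assertion in `use`.*

Consider any gradual verifier that conservatively extends the static one, satisfies the gradual guarantees, leaves trusted methods unchecked, and never lets a ghost-free assertion be violated. It must let $C_I$ enter `use` exactly when $I$ is solvable. Unless P = NP, its static analysis and run-time checks cannot together take polynomial time. This holds even if it inspects the whole client and records its execution.

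## 8 Future work

Our results leave three limitations. First, the ghost parameters of an untrusted method are quantified separately in its precondition and postcondition. A relation between the two is enforced only if the shared value is made an ordinary parameter.

Second, our verifier restarts after each residual check. It has neither the optimistic heap nor the exclusion frames of Zimmerman et al., so it may emit more checks than theirs in partially specified methods.

Third, the exponent in Theorem 4 grows with the number of variables in a predicate, and we have not implemented the check. Identifying predicates whose linear programs reduce to flow problems would be a useful next step.

## 9 Related work

The closest work is that of Zimmerman et al. [2024]. We follow their architecture, in which a reference semantics checks every specification and symbolic execution removes checks. Forgetting the caller's heap at a call whose precondition is not precise is one of the remedies they discuss for the unsoundness they found. Torek et al. [2026] extend their proof to further executable constructs. Wise et al. [2020] prove gradual guarantees without ghost code or check removal.

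Run-time checkers for separation logic restrict specifications so that witnesses can be computed from the heap [Nguyen et al. 2008; Agten et al. 2015; Banerjee et al. 2025]. Brotherston et al. [2016] treat general inductive predicates. They show that exact checking is EXPTIME-complete, and NP-complete or polynomial under syntactic restrictions. To our knowledge, no earlier work gives a polynomial-time check that accepts all true states of an NP-hard separation-logic specification and still protects unchecked verified code.

Ghost erasure for fully verified programs is well understood [Filliâtre et al. 2016; Murali et al. 2024]. There the ghost state exists, although it is not computed. Here there may be no consistent ghost state at all.

Several ingredients are borrowed. Heaps as multisets of chunks appear in Featherweight VeriFast [Vogels et al. 2015]. Our linear program adapts the flow description of dynamic programs by Martin et al. [1990] to cyclic grammars. The idea of separating two sets without deciding either is familiar from feasible interpolation [Krajíček 1997] and from linear-programming algorithms for promise constraint satisfaction [Brakensiek and Guruswami 2019].

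## 10 Conclusion

A gradual verifier can erase ghost code and remain sound and gradual, because verified code needs separation only on average. For tame specifications this gives polynomial-time checks, even where truth is NP-hard to decide. Dropping any one of the tameness conditions lets verified code observe enough of the ghost state to make checking NP-hard again.

## A Proofs

### A.1 Cross-cutting lemmas

**Lemma 4 (Locality).**

1. *If $H,V,B\models\varphi$ and $H'$ agrees with $H$ on the cells of $B$, then $H',V,B\models\varphi$. The same holds for bundles.*
2. *If a run from $(H,\alpha,\rho)$ returns with heap $H'$, it changes no cell of $\operatorname{dom}H\setminus\alpha$. Its final permission set is $\alpha\cup(\operatorname{dom}H'\setminus\operatorname{dom}H)$.*

*Proof.* A footprint derivation consults the heap only at cells of that footprint, which gives (1). Part (2) follows by induction on the run. Every write needs permission, a callee starts with a subset of its caller's permissions, and the only permissions gained are those of new cells. ∎

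**Lemma 5 (Consume and produce).**

1. *Suppose consuming $\varphi$ from $\Sigma$ gives $\Sigma'$, and $H,V,B\models\Sigma$. Then $B=B^0+B^1$, where $H,V,B^0\models\Sigma'$ and $B^1$ is a footprint of $\varphi$.*
2. *Suppose producing $\varphi$ in $\Sigma$ gives $\Sigma'$, and $H,V,B^0\models\Sigma$ and $H,V,B^1\models\varphi$. Then $H,V',B^0+B^1\models\Sigma'$ for some $V'$ that differs from $V$ only on fresh variables.*

*Proof.* Fix a satisfied state $\langle\pi,h\rangle$ and footprints of its chunks that witness satisfaction. We use induction on $\varphi$.

**Case 1.** Expression. The footprint is $0$. In (1), $V(e)$ is true because $\pi\vdash e$. In (2), $V$ satisfies $\pi\wedge e$.

**Case 2.** Chunk. In (1), the removed chunk has the same argument values as $\varphi$, so we take its footprint as $B^1$. In (2), $B^1$ covers the added chunk, and the receiver of a cell is non-null.

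**Case 3.** Conjunction. Apply the hypothesis twice. In (2), first divide $B^1$ between the conjuncts.

**Case 4.** Conditional. Follow the branch that $V$ selects.

**Case 5.** Quantifier. In (1), a footprint of $\varphi[t/g]$ is a footprint of $\exists g.\varphi$. In (2), assign the witness to the fresh variable.

A leading `?` is ignored by both operations and by footprints. ∎

**Proof of Lemma 1.** We use induction on the size of a proper bag $B$ that satisfies the precondition. By Lemma 5(2), $B$ satisfies the entry bundle. Follow the path of the body selected by the valuation.

Lemma 5 and validity show that each ghost step preserves satisfaction with the same $B$. At a recursive call, Lemma 5(1) gives $B=B^0+B^1$. A points-to chunk remains, so $B^0\ne0$. By induction $B^1$ satisfies the postcondition of the call, and Lemma 5(2) shows that $B$ satisfies the next bundle. At the return, Lemma 5(1) gives the postcondition. ∎

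**Proof of Lemma 2.** For (1), use the single triple $(1,V,\alpha)$. For (3), keep the same mixture.

For (2), a ghost-free formula has at most one footprint $F$ given $H$ and $\rho$, since the heap determines every quantified value. Each $B_i$ is at least $F$, so $F\le\sum_i\lambda_iB_i\le\alpha$. If only strict fields occur, a footprint below the proper bag $B_1$ is a set. Its cells lie in $\alpha$ because $\lambda_1>0$. ∎

**Lemma 6 (Restart).** *Suppose $\Sigma$ has a mixture in a state with environment $\rho_0$, and $\varphi$ has a mixture in $(H,\alpha,\rho)$ with $\rho\supseteq\rho_0$. Then the restart of $\Sigma$ with $\varphi$ has a mixture in $(H,\alpha,\rho)$.*

*Proof.* Some $V_0\supseteq\rho_0$ satisfies a path condition of $\Sigma$. In each valuation of the mixture for $\varphi$, give the renamed ghost variables the values their originals have in $V_0$. The renamed, emptied bundle is then satisfied with bag $0$. Apply Lemma 5(2). ∎

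**Lemma 7 (Entry).** *Take a mixture for $\mathrm{pre}(m)$ in $(H,\alpha,\rho)$ whose bags are footprints. After a change on fresh variables, it is a mixture for the entry bundle of $m$ in $(H,\alpha',\rho)$.*

*Proof.* The cells of each bag lie in $\alpha$, and hence in $\alpha'$ by its definition. So the average is at most $\alpha'$. Apply Lemma 5(2). ∎

### A.2 Soundness

**Lemma 8.** *In an accepted program, let $s$ be a subtree of the body of $m$, with bundle $\Sigma$. Let $\mu=(\lambda_i,V_i,B_i)$ be a mixture for $\Sigma$ in $(H,\alpha,\rho)$, and run $s$ from this state.*

1. *If the run fails, the failing obligation is residual.*
2. *Suppose $m$ is trusted and the run returns $\bar v$ with heap $H'$. Let $N=\operatorname{dom}H'\setminus\operatorname{dom}H$. Then $H'$ agrees with $H$ on $\operatorname{dom}H\setminus\operatorname{core}(\mu)$, and for every $i$,*

$$H',\ V_i[\bar r:=\bar v],\ B_i+N\models\mathrm{post}(m).$$

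*Proof.* We use induction on the length of the finite run, counting steps of callees. For the first node, we show that a discharged obligation holds. If execution continues, we construct a mixture for the next bundle. The induction hypothesis then gives (1).

Let $N_1$ be the set of cells allocated by the first node. Call the step *tracked* if

- it changes no cell of $\operatorname{dom}H\setminus\operatorname{core}(\mu)$, and
- the new mixture is $(\lambda_i,V_i',B_i+N_1)$, where $V_i'$ agrees with $V_i$ on the parameters of $m$.

The set $N_1$ is disjoint from $\operatorname{dom}H$, so these bags are proper and their average is at most $\alpha\cup N_1$. The new core is $\operatorname{core}(\mu)\cup N_1$. Hence, after a tracked step, (2) for the continuation implies (2) for $s$. Trusted methods use only Cases 1, 2, 3, 5 and 6(a) below, and each of these is tracked or is a return.

**Case 1.** Assignment, conditional or allocation. Give any newly bound variable its run-time value in each $V_i$. The old bundle remains satisfied by Lemma 4(1). The produced formula has footprint $N_1$, so Lemma 5(2) gives a tracked step.

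**Case 2.** Discharged access to $y.f$. Let $c=(\rho(y),f)$. For each $i$, the selected chunk in a satisfied state has footprint $\{c\}$. Thus $c$ is in the core. By Lemma 3, the obligation holds and $B_i(c)=1$.

The footprints of the other chunks therefore avoid $c$. This justifies the added disequalities. A read gives $x$ the value $H(c)=V_i(t)$. After a write, the updated chunk has footprint $\{c\}$, and the other chunks keep their footprints. The step is tracked.

**Case 3.** Discharged assertion, or any ghost statement. For an assertion, Lemma 5(1) shows that $\mu$ is a mixture for its formula, and we keep $\mu$.

For a discharged ghost step, Lemma 5(1) gives $B_i=B_i^0+B_i^1$, where $B_i^1$ is a proper footprint of $\varphi$. By validity, $B_i^1$ satisfies $\psi$ for some values of the new variables $\bar g$. Lemma 5(2) gives a tracked step. For an undischarged or missing ghost step, we keep $\mu$.

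**Case 4.** Undischarged access or assertion. The obligation is residual. If it holds, the restart formula has a mixture in the next state. For an access, this mixture has the single bag $\{c\}$. Apply Lemma 6.

**Case 5.** Return. If it is undischarged, its obligation is residual. Otherwise Lemma 5(1) shows that each $B_i$ satisfies the postcondition under $V_i[\bar r:=\bar v]$. This gives the obligation, and (2) with $N=\emptyset$.

**Case 6.** Call $\bar y=m'(\bar e;\bar d)$. Suppose first that it is discharged, leaving $\Sigma'$. Lemma 5(1) gives $B_i=B_i^0+B_i^1$. Put $W_i=V_i[\bar x:=V_i(\bar e),\bar g:=V_i(\bar d)]$. Then $\mu^1=(\lambda_i,W_i,B_i^1)$ is a mixture for $\mathrm{pre}(m')$, so the obligation holds.

If the call is undischarged, either its residual obligation fails or $\mathrm{pre}(m')$ has a mixture $\mu^1$. In the latter case we shrink its bags to footprints.

In both cases, Lemma 7 and the induction hypothesis apply to the callee. This proves (1) if the callee fails. Suppose it returns $\bar w$ with heap $H_1$, and let $\rho_1=\rho[\bar y:=\bar w]$. Its return obligation held, so by Lemma 4(2),

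$$\exists\bar g.\,\mathrm{post}(m')[\bar e/\bar x,\bar y/\bar r]\ \text{ has a mixture in }\ (H_1,\alpha'\cup N_1,\rho_1).\tag{$*$}$$

*Case 6(a).* The call is discharged and $m'$ is trusted. By (2) for the callee, every changed cell $c\in\operatorname{dom}H$ lies in $\operatorname{core}(\mu^1)\subseteq\operatorname{core}(\mu)$. Lemma 3 gives $B_i(c)=1$. Since $B_i^1(c)\ge1$, we get $B_i^0(c)=0$.

By Lemma 4(1), $B_i^0$ still satisfies $\Sigma'$ in $H_1$. Again by (2), $B_i^1+N_1$ satisfies the instantiated postcondition under $V_i[\bar y:=\bar w]$. Lemma 5(2) gives a tracked step.

*Case 6(b).* The call is discharged and $m'$ is framable but untrusted. Its precondition is ghost-free, so all $B_i^1$ equal its unique footprint $F$. Then $F\le\alpha$ and $\alpha'=F$. The set $F$ lies in the core of $\mu$, so each $B_i^0$ avoids it by Lemma 3. By Lemma 4, $B_i^0$ still satisfies $\Sigma'$ in $H_1$.

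There are no ghost parameters, so $(*)$ gives a mixture for the instantiated postcondition, which has no free ghost variables. Let its weights be $\kappa_j$ and its bags $U_j$. Form the product family

$$(\lambda_i\kappa_j,\ V_i[\bar y:=\bar w],\ B_i^0+U_j).$$

The cells of $B_i^0$ lie in $\alpha\setminus F$, and those of $U_j$ lie in the disjoint set $F\cup N_1$. So the sums are proper and their average is at most $\alpha\cup N_1$. Apply Lemma 5(2).

*Case 6(c).* Otherwise the verifier restarts. Apply $(*)$, Lemma 2(3) and Lemma 6. ∎

**Proof of Theorem 1.** The entry bundle of `main` has a mixture with one empty bag. Lemma 8(1) shows that the first failing obligation is residual. Checks have no side effects, so the instrumented program takes the same steps and stops at the same place. This proves (1).

Every node of a trusted method is discharged, and its callees are trusted. By Lemma 5(2), a mixture for its precondition gives one for its entry bundle. Lemma 8(1) then gives (2). For (3), apply Lemma 8(2) to the single triple $(1,V,\alpha)$. ∎

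### A.3 Gradual guarantees

**Proof of Theorem 2.** A precise formula of $\Pi_2$ is the same in $\Pi_1$, as are all predicates reachable from it. The same holds for precise ghost statements. A method that is trusted or framable in $\Pi_2$ is therefore also so in $\Pi_1$.

Hence a precise path of $\Pi_2$ is a precise path of $\Pi_1$, with the same nodes and the same relevant contract clauses. The verifier is deterministic, so it computes the same bundles along both. Every node on the path is discharged in $\Pi_1$, and so also in $\Pi_2$. ∎

**Proof of Theorem 3.** By Theorems 1 and 2, we may compare the runs that check all obligations. Write $\models_k$ for satisfaction in $\Pi_k$.

We first show that if $B$ is a proper footprint of a formula $\varphi$ in $\Pi_1$, then $H,V,B\models_2\varphi$. Use induction on the derivation, whose subderivations also have proper footprints. Only the predicate case is not immediate. There, by induction, $B$ satisfies the $\Pi_1$-body under $\models_2$. By Definition 2 it satisfies the $\Pi_2$-body, and so it satisfies the instance.

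Applying Definition 2 once more, a mixture for a specification of $\Pi_1$ is a mixture for its counterpart in $\Pi_2$.

Now run both programs in lockstep, maintaining $\alpha_1\subseteq\alpha_2$ in corresponding activations. By the preceding paragraph and Lemma 2(3), an obligation that holds in $\Pi_1$ holds in $\Pi_2$. Allocations and returns add the same cells on both sides.

At a call whose precondition is precise in $\Pi_2$, the two preconditions have the same footprints, so $\alpha_1'\subseteq\alpha_2'$. At any other call, $\alpha_1'\subseteq\alpha_1\subseteq\alpha_2=\alpha_2'$. ∎

### A.4 Polynomial-time checks

**Proof of Theorem 4.** Close the formula existentially over its free ghost variables, and call the result $\varphi$. Let $k$ bound the number of variables in $\varphi$ and in each reachable predicate definition.

*Step 1: a finite grammar.* Let $D$ contain the Booleans, `null`, the integer literals of these formulas, all values and references occurring in $H$ or $\rho$, and $k$ further *spare* references.

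A nonterminal is a subformula of $\varphi$ or of a reachable body, together with values in $D$ for its free variables. The start symbol $S$ is $\varphi$ with the values from $\rho$. The rules are the instances of the clauses of §2.2 that use only values in $D$. A points-to rule $r$ carries the bag $b_r$ containing its cell. Every other rule carries $b_r=0$. The grammar has $O(|D|^k)$ nonterminals and rules, and can be built in polynomial time.

The bag of a finite derivation from $S$, obtained by summing the $b_r$, is a footprint of $\varphi$. Conversely, we show by induction on height that a footprint derivation whose free variables have values in $D$ can be turned into a grammar derivation with the same bag.

Predicate arguments stay in $D$. This follows from (T2) for integers, and a reference expression evaluates to `null` or to the value of a variable. The witnesses of reads and of Boolean choices also lie in $D$.

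By (T1), the remaining case is a reference witness $\ell\notin D$. Pick a spare reference $\ell'$ that is not the value of a free variable, and swap $\ell$ with $\ell'$ throughout the subderivation. Neither occurs in $H$, and references are only compared for equality. So the subderivation keeps its height and footprint, and the induction hypothesis applies.

*Step 2: the linear program.* Let $o(A,r)$ be the number of occurrences of $A$ among the premises of rule $r$. Take variables $y_r\ge0$, and write $y_A$ for the sum of $y_r$ over rules with head $A$. Impose

$$y_A=[A=S]+\sum_r o(A,r)\,y_r\quad\text{for each nonterminal }A,\tag{1}$$

$$\sum_r b_r(c)\,y_r\le\alpha(c)\quad\text{for each }c\in\operatorname{dom}H.\tag{2}$$

Feasibility is decidable in polynomial time [Khachiyan 1979]. We show that it is equivalent to holding on average.

Given a mixture, choose for each $i$ a derivation whose bag is at most $B_i$. The rule counts of each derivation satisfy (1). Their weighted average satisfies (1) and (2).

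*Step 3: from a solution to a mixture.* Given a solution, grow a random derivation from $S$. Expand each occurrence of $A$ independently, using rule $r$ with probability $y_r/y_A$. By (1), every nonterminal that is generated has $y_A>0$.

Let $n_A^t$ be the expected number of occurrences of $A$ at depth less than $t$. Then $n_A^0=0$, and

$$n_A^{t+1}=[A=S]+\sum_{r:\,y_r>0}o(A,r)\,\frac{y_r}{y_{\mathrm{head}(r)}}\,n^t_{\mathrm{head}(r)}.$$

By induction and (1), $n_A^t\le y_A$ for all $t$. The derivation thus has finite expected size and is almost surely finite. It uses rule $r$ at most $y_r$ times in expectation. By (2), its bag is a random footprint with mean at most $\alpha$.

The mean of an integrable discrete random vector in a finite-dimensional space is a finite convex combination of its possible values. Indeed, if the mean were outside their convex hull, some hyperplane through the mean would have all possible values on one side. They would then all lie in that hyperplane, and induction on dimension gives a contradiction.

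We therefore have finitely many footprints with weighted average at most $\alpha$. By (T3) they agree on strict cells, where each equals the average and is at most 1. So they are proper and form a mixture.

*Step 4: the callee's permissions.* Delete the rules whose cell is outside $\alpha$. Remove the unproductive and then the unreachable nonterminals, as for any context-free grammar. The cells on the remaining rules form $\alpha'$. ∎

### A.5 Lower bounds

**Proof of Theorem 5.** We use the abbreviations of §2.4 and write sequential code for the corresponding tree. The notation `*x` reads all fields of `x`, and `new` allocates and initializes an object. Each `fold` supplies the evident witnesses, and each `unfold` names them.

**Case 1.** Dropping (T3). Declare $u$ and $v$ strict, and write $k^-$ for $\max(k-1,0)$. The predicate $\mathrm{stack}(s,k)$ describes a list of pairs in which all but the first $k$ entries own their resources.

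```
stack(s,k) = s≠null → ∃y,z,t. s↦(y,z,t) * (k=0 → T(y,z)) * stack(t,k⁻)

loop() requires true ensures false { loop(); return }

absent(s,y,z; k,c) returns r
  requires A := stack(s,k) * (c → k=0 * T(y,z))
  ensures  A * (c → r)
{ if s=null return true;
  unfold stack(s,k);  (y',z',t) = *s;
  a = absent(t,y,z; k⁻,c);
  ghost : (c → T(y,z)*T(y',z')) ⇛ (c → T(y,z)*T(y',z') * y≠y' * z≠z');
  fold stack(s,k);  return a ∧ y≠y' ∧ z≠z' }

search(x,s; k) returns r
  requires Q := inst(x) * stack(s,k) * k≥0
  ensures  Q * (k=0 → r)
{ if x=null return true;
  unfold inst(x), naming j;  (y1,z1,y2,z2,y3,z3,n) = *x;
  for i = 1,2,3 (unrolled) {
    ghost ci = (k=0 ∧ j=i);  ghost ki = (ci ? 0 : k+1);
    ai = absent(s,yi,zi; k,ci);
    si = new(yi,zi,s);  fold stack(si,ki);
    bi = search(n,si; ki);
    unfold stack(si,ki);  if *si ≠ (yi,zi,s) loop() }
  fold inst(x);  return (a1∧b1) ∨ (a2∧b2) ∨ (a3∧b3) }

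use(x) requires inst(x) ensures true
{ fold stack(null,0);  a = search(x,null; 0);  assert a;  return }
```

We check that every node is discharged. In `absent`, $c$ implies $k=0$. In that case, unfolding provides $T(y',z')$, and $k^-=0$ as the recursive call requires. The displayed ghost step is the non-aliasing rule for $u$ and $v$. Together with the recursive postcondition, it gives $c\to r$.

In `search`, each iteration starts with the fields of $x$ and with $T(y_j,z_j)*\mathrm{inst}(n)*\mathrm{stack}(s,k)$. Since $c_i$ implies $k=0$ and $j=i$, the call to `absent` is discharged. Since $k\ge0$, we have $k_i^-=k$, and $k_i=0$ holds exactly when $c_i$ does. This discharges the fold and the recursive call.

After the unfold, the test identifies the contents of $s_i$ with $(y_i,z_i,s)$, which restores the starting chunks. Its other branch has an empty bundle after `loop`. If $k=0$, then $c_j$ holds and $k_j=0$, so $a_j$ and $b_j$ are true. This gives the postcondition of `search`, and hence the assertion in `use`.

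At run time no stack entry is modified after initialization, so `loop` is never called. The erased `search` tries every choice of one pair per node. It returns true exactly when some choice has distinct first components and distinct second components.

Three-dimensional matching asks whether a set of triples in $X\times Y\times Z$, with $|X|=|Y|=|Z|$, contains a perfect matching. It is NP-complete even when each element occurs in at most three triples [Garey and Johnson 1979, problem SP1]. We may assume that each element occurs at least once.

The client $C_I$ allocates an object with fields $u,v$ for each element of $Y\cup Z$. It then builds, from back to front, a list with one node for each element of $X$. The node offers the pairs occurring with that element, repeated if necessary. The client has `ghost : ?` before the list is built and after each node, and finally calls `use`.

If there is a matching, replace the missing ghost steps by a fold of $\mathrm{inst}(\mathtt{null})$ and folds that select the matched pairs. No resource chunk is consumed twice, so this client is accepted. If there is no matching, `search` returns false and the assertion is violated. The construction also shows that deciding the truth of $\mathrm{inst}(x)$ is NP-hard, whichever fields are strict.

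**Case 2.** Dropping (T2). Declare no field strict.

```
sum(x,k) = if x=null then k=0
           else ∃w,n. x↦(w,n) * ∃b. sum(n, b ? k−w : k)

find(x,t; k) returns r requires sum(x,k) ensures sum(x,k) * (t=k → r)
{ if x=null { unfold sum(x,k); fold sum(x,k); return t=0 }
  unfold sum(x,k), naming b;  (w,n) = *x;  ghost k' = (b ? k−w : k);
  a1 = find(n,t; k');  a2 = find(n,t−w; k');
  fold sum(x,k);  return a1 ∨ a2 }

use(x,t) requires sum(x,t) ensures true
{ a = find(x,t; t);  assert a;  return }
```

In the base case, unfolding gives $k=0$. Otherwise $t=k$ implies $t=k'$ or $t-w=k'$, so one recursive call returns true. The library is therefore accepted.

The erased `find` decides subset sum, which is NP-complete [Garey and Johnson 1979, problem SP13]. The client builds the list of weights, with missing ghost steps as before, and calls `use` with the target. A solution supplies the missing folds. If there is no solution, the assertion is violated.

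**Case 3.** Dropping (T1). Use Case 2, but replace the recursive instance in the body of `sum` by

$$\exists k'.\ k'=(b\ ?\ k-w:k)*\mathrm{sum}(n,k').$$

Now (T2) and (T3) hold, and the same argument applies. ∎
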